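\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Cb}{\mathbf{C}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\textbf{A short proof that wavelet invariants}\\ \textbf{determine the power spectrum}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hirn and Little that the $\Lb^2$ norms of the wavelet coefficients of a real signal determine its power spectrum. Integrating these norms against a real power of the scale reduces the wavelet to a positive constant, which cancels. The identity theorem and the injectivity of the Fourier transform then finish the proof. Neither the linear independence condition nor the compact frequency support in the original statement is needed, so the result covers every Morlet wavelet. As a supplement, we show that the accompanying dilation unbiasing estimators need a correction at orders four and higher, and we prove an error bound for the corrected estimators.

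\smallskip
\noindent\textit{Keywords:} Multi-reference alignment, wavelet invariants, power spectrum, Mellin transform
\end{abstract}

\section{Introduction}

Multi-reference alignment (MRA) asks for an unknown signal, given many copies of it that have been shifted at random and buried in noise. Hirn and Little \cite{HL} studied a version in which each copy is also rescaled.

\begin{model}[Noisy dilation MRA]
\label{model}
Let $f\in\Lb^2(\R)$ be real-valued with compact support. One observes
\[
y_j(x)=f_{\tau_j}(x-t_j)+\varepsilon_j(x)\,,\quad 1\le j\le M\,,\qquad\text{where}\quad f_r(x)=\frac{1}{1-r}\,f\Big(\frac{x}{1-r}\Big)\,,
\]
and:
\begin{itemize}
\item[(i)] The triples $(t_j,\tau_j,\varepsilon_j)$ are independent and identically distributed.
\item[(ii)] Each $\tau_j$ is a copy of a symmetric random variable $\tau$ with variance $\eta^2$ and $\delta:=\|\tau\|_\infty\le 1/2$.
\item[(iii)] Each $\varepsilon_j$ is Gaussian white noise of variance $\sigma^2$ on $[-\frac12,\frac12]$, independent of $(t_j,\tau_j)$.
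\end{itemize}
\end{model}

Without dilations, one can average translation invariant Fourier features such as the power spectrum and bispectrum \cite{BBMZS}. Dilations displace high frequencies and bias these averages. Inspired by the scattering transform \cite{Mallat}, Hirn and Little average the energies of the wavelet coefficients instead, reduce their bias, and then convert them into a power spectrum. Later work unbiases the power spectrum \cite{HL2} and the bispectrum \cite{YLH} directly when $\tau$ is uniform.

The theorem on which the wavelet method rests, \cite[Theorem 2.4]{HL}, says that the conversion is possible: the wavelet energies determine the power spectrum. The purpose of this article is to prove that theorem simply. The whole proof is in Section \ref{sec:proof}, and it requires only that the wavelet be a nonzero function in $\Lb^1\cap\Lb^2(\R)$. Section \ref{sec:unbias} is a supplement on bias reduction and plays no part in that proof. Results of \cite{HL} are numbered as in the arXiv version of July 2020.

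\subsection{Notation}

We write $\widehat f(\omega)=\int f(x)e^{-ix\omega}\,dx$ for the Fourier transform, $Pf=|\widehat f|^2$ for the power spectrum, and $a\wedge b=\min(a,b)$. If $f\in\Lb^1\cap\Lb^2(\R)$, then $Pf$ is continuous, bounded and integrable. If $f$ is also real-valued, then $Pf$ is even.

\section{Wavelet invariants and the power spectrum}

Section \ref{sec:related} explains where the ingredients come from, Section \ref{sec:proof} states and proves the theorem, and Section \ref{sec:comparison} compares the proof with the original one.

\subsection{Motivation and related work}
\label{sec:related}

It has long been known that wavelet energies are averages of the power spectrum against dilates of a fixed kernel \cite{Farge}. The Mellin transform turns such averages into products, and it is a standard tool for multiplicative deconvolution \cite{BG}. The closest precedent for our argument is due to Kaiser \cite{Kaiser}, who showed that weighting wavelet energies by a power of the scale amounts to weighting the power spectrum by the same power of the frequency. Identity \eqref{eq:power} below is a form of his equation (29). Our last step is the classical argument that a moment generating function on an interval determines a distribution; see for example \cite{Curtiss}.

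The usual obstacle to Mellin inversion is that the transform of the kernel may have complex zeros. Kaiser's inversion formula for filters assumes a vertical line free of them. For power law inputs such zeros do destroy uniqueness \cite[Theorem 2.1]{JMRS}, and the Allan variance, which corresponds to the Haar wavelet, does not determine a general noise spectrum \cite{Greenhall}. Our observation is that for signals in $\Lb^1\cap\Lb^2(\R)$ the zeros never have to be examined. A whole interval of \emph{real} exponents is available, and there the transform of the kernel is positive. We therefore cancel the kernel first and pass to complex exponents afterwards.

\subsection{Equivalence of the two representations}
\label{sec:proof}

\begin{definition}[Wavelet invariants \cite{HL}]
Fix $\psi\in\Lb^1\cap\Lb^2(\R)$, real or complex, and put $\psi_\lambda(x)=\lambda^{1/2}\psi(\lambda x)$. For real-valued $f\in\Lb^1\cap\Lb^2(\R)$, let
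\[
(Sf)(\lambda)=\|f*\psi_\lambda\|_2^2\,,\qquad \lambda>0\,.
\]
\end{definition}

\begin{theorem}
\label{thm:main}
Let $\psi\in\Lb^1\cap\Lb^2(\R)$ be nonzero, and let $f,g\in\Lb^1\cap\Lb^2(\R)$ be real-valued. Then
\[
Sf=Sg\iff Pf=Pg\,.
\]
\end{theorem}

\begin{proof}
Let $h(u)=(P\psi)(u)+(P\psi)(-u)$. Since $Pf$ is even, Plancherel's theorem gives
\begin{equation}
\label{eq:plancherel}
2\pi\lambda\,(Sf)(\lambda)=\int_{\R}(Pf)(\omega)\,(P\psi)(\omega/\lambda)\,d\omega=\int_0^\infty (Pf)(\omega)\,h(\omega/\lambda)\,d\omega\,.
\end{equation}
Thus $Pf=Pg$ implies $Sf=Sg$.

Conversely, suppose $Sf=Sg$. Let $p=Pf-Pg$ and $0<s<1$. Both $p$ and $h$ are bounded and integrable, so $p(\omega)\omega^{s-1}$ and $h(u)u^{-s}$ are integrable on $(0,\infty)$. For $\omega>0$, the substitution $\lambda=\omega/u$ gives
\begin{equation}
\label{eq:power}
\int_0^\infty h(\omega/\lambda)\,\lambda^{s-2}\,d\lambda=c_s\,\omega^{s-1}\,,\qquad c_s=\int_0^\infty h(u)\,u^{-s}\,du\,,
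\end{equation}
and $c_s>0$ because $h\ge0$ and $\psi\ne0$. Multiply \eqref{eq:power} by $p(\omega)$ and integrate. The double integral converges absolutely, by \eqref{eq:power} itself, so Fubini's theorem and \eqref{eq:plancherel} yield
\[
m(s):=\int_0^\infty p(\omega)\,\omega^{s-1}\,d\omega=\frac{2\pi}{c_s}\int_0^\infty (Sf-Sg)(\lambda)\,\lambda^{s-1}\,d\lambda=0\,.
\]

The integral defining $m$ is holomorphic in the strip $0<\re s<1$, since for $0<a\le\re s\le b<1$ its integrand is dominated by $|p(\omega)|(\omega^{a-1}+\omega^{b-1})$. It vanishes on $(0,1)$, hence on the whole strip. But $\xi\mapsto m(\frac12-i\xi)$ is the Fourier transform of the integrable function $x\mapsto e^{x/2}p(e^x)$, which must therefore vanish. As $p$ is even and continuous, $p=0$.
\end{proof}

Theorem 2.4 of \cite{HL} has the same conclusion, but assumes in addition that $\psi$ is an admissible wavelet, that $\widehat\psi$ has compact support, and that the following condition holds.

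\begin{condition}
\label{cond}
For distinct $\omega_1,\dots,\omega_n>0$, the functions $\lambda\mapsto\lambda^{-1}h(\omega_i/\lambda)$ on $(0,\infty)$ are linearly independent.
\end{condition}

We did not use this condition, and \eqref{eq:power} shows that it is automatic.

\begin{proposition}
\label{prop:indep}
Every nonzero $\psi\in\Lb^1\cap\Lb^2(\R)$ satisfies Condition \ref{cond}.
\end{proposition}

\begin{proof}
If $\sum_i b_i\,h(\omega_i/\lambda)=0$ for all $\lambda>0$, then \eqref{eq:power} gives $\sum_i b_i\,\omega_i^{s-1}=0$ for $0<s<1$. Exponentials with distinct rates are linearly independent on any interval, so every $b_i$ is zero.
\end{proof}

\begin{remark}
The same proof gives \cite[Lemma 2.1]{HL}, which says that an even, continuous $p\in\Lb^2(\R)$ orthogonal to every $P\psi_\lambda$ is zero. By Cauchy--Schwarz, $p(\omega)\omega^{s-1}$ is then integrable on $(0,\infty)$ for $0<s<\frac12$. One uses this narrower strip and the line $\re s=\frac14$.
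\end{remark}

\begin{remark}
The restriction to real signals is part of \cite[Definition 2.1]{HL} and cannot be dropped. If $\psi$ is real, then $f$ and $\overline f$ have the same invariants, while their power spectra are mirror images.
\end{remark}

\subsection{Comparison}
\label{sec:comparison}

The only earlier proof of the theorem that we know of is in \cite[Appendix C]{HL}. The following remarks describe the differences.

\begin{remark}
That proof first argues that $p$ vanishes near the origin. It then reweights the scales and inverts the frequency variable to obtain a kernel on a compact interval, checks that the kernel is bounded and continuous, derives strict positive definiteness from Condition \ref{cond}, and appeals to Mercer's theorem. The condition is verified separately for particular wavelets, using supports, Vandermonde matrices and Hermite polynomials. None of these steps is needed above.
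\end{remark}

\begin{remark}
The simulations in \cite{HL} use a Morlet wavelet, which the compact support hypothesis excludes. Theorem \ref{thm:main} applies to it for every center frequency. It also applies to wavelets with compact support in space, such as the Haar wavelet.
\end{remark}

\begin{remark}
Our proof also avoids two steps of \cite[Appendix C]{HL} that need further justification. First, a continuous function need not be positive, negative or zero throughout some interval $(0,\epsilon)$, as $\omega\sin(1/\omega)$ shows. Second, a continuous kernel whose Gram matrices are all strictly positive definite need not define an injective operator (compare \cite{SFL}). For example, $\sum_{n\ge1}2^{-n}\cos nx\cos ny$ on $[0,\pi]$ annihilates exactly the multiples of Lebesgue measure. It thus annihilates the constant functions, but no nonzero finite combination of point masses.
\end{remark}

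\section{Unbiasing for noisy dilation MRA}
\label{sec:unbias}

To apply Theorem \ref{thm:main} to Model \ref{model}, one needs an estimator of $Sf$. Powers of $\lambda$ simplify this step too, because averaging over the dilation multiplies $\lambda^n$ by $\mu_n:=\E(1-\tau)^n$. Following a standard recipe of numerical analysis, we choose a differential operator that undoes the averaging on polynomials, and bound its error by a Taylor remainder.

Fix an even integer $k\ge2$, let $D_n=\lambda^n\frac{d^n}{d\lambda^n}$, and define $a_0=1,a_1,\dots,a_{k+1}$ by the triangular system
\begin{equation}
\label{eq:coeff}
\sum_{i=0}^n\frac{n!}{(n-i)!}\,a_i=\frac1{\mu_n}\,,\qquad 0\le n\le k+1\,.
\end{equation}
The remaining notation is that of \cite{HL}. With $c_{n,i}=\binom ni\frac{n!}{i!}$, put
\[
\Psi_n=\sum_{i=0}^n\frac{c_{n,i}}{2\pi}\big\|u^i(P\psi)^{(i)}(u)\big\|_1\,,\qquad
\Theta_n=\sum_{i=0}^n\frac{c_{n,i}}{2\pi}\big\|u^{i-2}(P\psi)^{(i)}(u)\big\|_1\,,
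\]
and $\Lambda_n=\Lambda_n(\lambda)=\Psi_n\|f\|_1^2\wedge\lambda^{-2}\Theta_n\|f'\|_1^2$, where $\|f'\|_1=\infty$ if $f'\notin\Lb^1(\R)$. The wavelet is called $n$-admissible if $\widehat\psi\in\Cb^n(\R)$ and $\Psi_n,\Theta_n<\infty$. For a noisy observation, $D_nSy_j$ means $\int (Py_j)K_n\,d\omega$, where $K_n(\omega)=\frac1{2\pi}D_n[\lambda^{-1}(P\psi)(\omega/\lambda)]$.

\begin{proposition}
\label{prop:unbias}
In Model \ref{model}, let $\psi$ be $(k+2)$-admissible with $\|\psi\|_2=1$, and set
\[
\widetilde{Sf}=\frac1M\sum_{j=1}^M\sum_{i=0}^{k+1}a_i\,D_iSy_j-\sigma^2\,.
\]
For each $\lambda>0$ and $t>0$, with probability at least $1-1/t^2$,
\[
\big|(\widetilde{Sf}-Sf)(\lambda)\big|\le 4\Lambda_{k+2}(3\delta)^{k+2}
+\frac t{\sqrt M}\sum_{i=0}^{k+1}|a_i|\Big(16\eta\Lambda_{i+1}+4\sigma\sqrt{\Psi_i\Lambda_i}+\sqrt2\,\sigma^2\Psi_i\Big)\,.
\]
Moreover, $|a_i|\le(3\delta/2)^i$.
\end{proposition}

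Appendix \ref{app} contains the proof. If $\delta/\eta$ is treated as a constant, as in \cite{HL}, the bias is $O(\eta^{k+2})$ and the fluctuation is $O((\eta+\sigma+\sigma^2)/\sqrt M)$. These are the orders stated in \cite[Propositions 4.2 and 5.1]{HL}. Our coefficients and constants differ from those given there, and for $k\ge4$ the coefficients have to differ.

\begin{remark}
The estimators of \cite{HL} use the operator $1-B_2\eta^2D_2-\dots-B_k\eta^kD_k$, where the $B_i$ depend on the law of $\tau/\eta$. Their analysis identifies $D_i$, applied to $(Sf)((1-\tau)\lambda)$, with the $i$-th derivative in $\tau$. For even $i$ the two differ by a factor $(1-\tau)^i$. To see the effect, take a Morlet wavelet, $f\ne0$ and $\tau=\pm\eta$, for which $B_2=\frac12$ and $B_4=-\frac5{24}$. Since $D_2^2=D_4+4D_3+2D_2$, for $k\ge4$ the estimator has mean
\[
\Big(1-\frac{\eta^2}2D_2+\frac{5\eta^4}{24}D_4\Big)\Big(1+\frac{\eta^2}2D_2+\frac{\eta^4}{24}D_4\Big)Sf+O(\eta^6)
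=Sf-\eta^4\Big(D_3+\frac12D_2\Big)Sf+O(\eta^6)\,.
\]
The $\eta^4$ term vanishes for all $\lambda$ only if $Sf$ is a linear combination of $1$, $\lambda$ and $\lambda^{3/2}$. This is impossible, because $Sf=O(1/\lambda)$ by \eqref{eq:plancherel} and $Sf\ne0$ by Theorem \ref{thm:main}. At some $\lambda$ the bias therefore has exact order $\eta^4$, so the two cited propositions fail as stated for $k\ge4$.
\end{remark}

\begin{remark}
For $k=2$ the original statements hold, and our proof recovers them. The coefficients $(1,0,-\eta^2/2,0)$ of \cite{HL} differ from
\[
(a_0,a_1,a_2,a_3)=\Big(1,\ 0,\ -\frac{\eta^2}{2(1+\eta^2)},\ \frac{\eta^4}{(1+\eta^2)(1+3\eta^2)}\Big)
\]
by at most $\eta^4$ in the last two entries. By \eqref{eq:deriv} below, this changes the mean by at most $4\eta^4(\Lambda_2+\Lambda_3)\le2\eta^4\Lambda_4$. The fluctuation bound in Appendix \ref{app} is valid for any coefficients.
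\end{remark}

\section{Conclusion}

Wavelet invariants determine the fractional moments $\int_0^\infty(Pf)(\omega)\,\omega^{s-1}d\omega$ for $0<s<1$, and these moments determine the power spectrum. Uniqueness thus places no constraint on the choice of a nonzero wavelet in $\Lb^1\cap\Lb^2(\R)$. The choice still matters for unbiasing, which needs smoothness, and for the numerical stability of the inversion, which our argument does not quantify.

\appendix

\section{Supporting results: noisy dilation MRA}
\label{app}

This appendix proves Proposition \ref{prop:unbias}. Write $F=Sf$, $A=\sum_{i=0}^{k+1}a_iD_i$ and $G(r)=(AF)((1-r)\lambda)$.

\medskip
\noindent\textit{Derivatives.} We first rederive the kernel bounds of \cite[Appendix B]{HL}. The relations $D_{n+1}=(D_1-n)D_n$ and $c_{n+1,i}=(n+i+1)c_{n,i}+c_{n,i-1}$ give, by induction on $n\le k+2$,
\[
K_n(\omega)=\frac{(-1)^n}{2\pi\lambda}\sum_{i=0}^nc_{n,i}\,u^i(P\psi)^{(i)}(u)\,,\qquad u=\omega/\lambda\,.
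\]
Hence $\int|K_n|\le\Psi_n$ and $\int\omega^{-2}|K_n|\le\lambda^{-2}\Theta_n$. Since $c_{n+1,i}\ge(n+1)c_{n,i}$, these bounds are finite and $\Lambda_{n+1}\ge(n+1)\Lambda_n$. Each $K_n$ depends continuously on $\lambda$ as an element of $\Lb^1(\R)$, so the integral of $K_0$ against a bounded function may be differentiated $k+2$ times under the integral sign. In particular $F\in\Cb^{k+2}(0,\infty)$, and $\int K_0=1$ implies $\int K_n=0$ for $n\ge1$.

For $|r|\le\frac12$ we have $(Pf_r)(\omega)=(Pf)((1-r)\omega)\le\|f\|_1^2\wedge4\omega^{-2}\|f'\|_1^2$. Also $(Sf_r)(\lambda)=F((1-r)\lambda)$ by \eqref{eq:plancherel}. As $D_n$ commutes with dilations,
\begin{equation}
\label{eq:deriv}
(D_nF)((1-r)\lambda)=\int(Pf_r)K_n\,d\omega\,,\qquad \int(Pf_r)|K_n|\,d\omega\le4\Lambda_n\,.
\end{equation}
The contribution of one observation can therefore be written as
\begin{equation}
\label{eq:split}
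(ASy_j)(\lambda)-\sigma^2=G(\tau_j)+\sum_{i=0}^{k+1}a_i\int Z_jK_i\,d\omega\,,\qquad Z_j=Py_j-Pf_{\tau_j}-\sigma^2\,.
\end{equation}

\medskip
\noindent\textit{Fluctuation.} From $G'(r)=-(1-r)^{-1}(D_1AF)((1-r)\lambda)$, the relation $D_1D_i=D_{i+1}+iD_i$ and \eqref{eq:deriv}, we get $|G'|\le16\sum_i|a_i|\Lambda_{i+1}$ on $[-\frac12,\frac12]$. The standard deviation of $G(\tau_j)$ is thus at most $16\eta\sum_i|a_i|\Lambda_{i+1}$.

The real and imaginary parts of $\widehat\varepsilon_j(\omega)$ are centered Gaussians whose variances sum to $\sigma^2$, so $\E|\widehat\varepsilon_j(\omega)|^4\le3\sigma^4$. Conditionally on $(t_j,\tau_j)$, the variable
\[
Z_j(\omega)=2\re\Big(e^{i\omega t_j}\,\overline{\widehat f_{\tau_j}(\omega)}\,\widehat\varepsilon_j(\omega)\Big)+\big(|\widehat\varepsilon_j(\omega)|^2-\sigma^2\big)
\]
then has mean zero and root mean square at most $2\sigma|\widehat f_{\tau_j}(\omega)|+\sqrt2\,\sigma^2$. By Minkowski's integral inequality, Cauchy--Schwarz and \eqref{eq:deriv}, $\int Z_jK_i\,d\omega$ has mean zero and standard deviation at most $4\sigma\sqrt{\Psi_i\Lambda_i}+\sqrt2\,\sigma^2\Psi_i$.

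Add these standard deviations in \eqref{eq:split} and apply Chebyshev's inequality to the average over $j$. With probability at least $1-1/t^2$, the estimator differs from $\E\,G(\tau)$ by at most the second term in Proposition \ref{prop:unbias}.

\medskip
\noindent\textit{Bias.} By \eqref{eq:coeff}, $A\lambda^n=\lambda^n/\mu_n$ for $n\le k+1$. Every polynomial $Q$ of degree at most $k+1$ thus satisfies
\begin{equation}
\label{eq:exact}
\E\,(AQ)((1-\tau)\lambda)=Q(\lambda)\,.
\end{equation}
The symmetry of $\tau$ gives $\mu_n=\sum_{l\text{ even}}\binom nl\E\tau^l$, which is nondecreasing in $n$. Taking $Q(x)=(x-1)^n/n!$ and $\lambda=1$ in \eqref{eq:exact} therefore shows that $|a_n|\le\sum_{i<n}|a_i|\delta^{n-i}/(n-i)!$ for $1\le n\le k+1$. Since $e^{2/3}-1<1$, induction gives both $|a_i|\le(3\delta/2)^i$ and
\begin{equation}
\label{eq:sum}
\sum_{i<n}|a_i|\,\frac{\delta^{n-i}}{(n-i)!}\le(3\delta/2)^n\,,\qquad 1\le n\le k+2\,.
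\end{equation}

Now let $Q$ be the Taylor polynomial of $F$ at $\lambda$ of degree $k+1$, and let $x=(1-r)\lambda$ with $|r|\le\delta$. For each $i\le k+1$ there is a $\xi$ between $x$ and $\lambda$ such that
\[
|D_i(F-Q)(x)|=x^i\,|F^{(k+2)}(\xi)|\,\frac{|r\lambda|^{k+2-i}}{(k+2-i)!}\le4\Lambda_{k+2}\,2^{k+2}\,\frac{\delta^{k+2-i}}{(k+2-i)!}\,,
\]
where we used $x\le2\xi$, $\lambda\le2\xi$ and \eqref{eq:deriv}. By \eqref{eq:exact} and \eqref{eq:sum},
\[
|\E\,G(\tau)-F(\lambda)|=\big|\E\,\big(A(F-Q)\big)((1-\tau)\lambda)\big|\le4\Lambda_{k+2}(3\delta)^{k+2}\,,
\]
which is the first term in Proposition \ref{prop:unbias}.\hfill$\square$

\end{document}
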